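# WHAT THE MUONMIX PROFILE MEASURES: A DIMENSION-FREE FLUCTUATION–DISSIPATION BOUND FOR MIXED-LMO TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MuonMix chooses between Signum and block-periodic Muon one layer at a time, using a score derived from noiseless descent bounds but evaluated on mini-batch gradients. We ask what this score measures when noise dominates, and show that it measures the *noise floor*, the excess loss that persists at a constant learning rate. For strongly convex objectives with Gaussian noise and small steps, the floor is a sum of per-layer terms, however strongly the layers are coupled. Each term is comparable to the average inner product between the layer's momentum and its update. For Muon under Kronecker-factored or row-independent noise, the comparison holds within a factor of 4, and within 2.01 at momentum 0.95, for every shape and condition number. Sharding with period $p$ costs at most a further factor $p$, whatever the number of devices. The proof rests on a new inequality for the Gaussian-smoothed nuclear norm. Some noise structure is necessary: under general Gaussian noise the factor for an $n\times n$ Muon layer can be of order $n$, whereas for Signum it never exceeds $\pi/2$.

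## 1 INTRODUCTION

Muon (Jordan et al., 2024) and Signum (Bernstein et al., 2018) apply a linear minimization oracle (LMO) to a momentum buffer, for the spectral norm and the max norm respectively. MuonBP (Khaled et al., 2025) orthogonalizes each shard separately and gathers the full matrix once every $p$ steps. MuonMix (Anonymous, 2026) lets each layer use either MuonBP or Signum. It decides by a *descent advantage*, which compares a first-order gain minus a smoothness penalty for the two options.

The reported results pose a puzzle. The score agrees with the layer ablation. Yet at all three model sizes it gives Signum the two matrices on which Signum's first-order advantage is *smallest*. It also treats layers separately, although they interact through the Hessian. What property of training can such a score detect, and why should it be detectable one layer at a time?

**Our approach.** We study the algorithm after it has settled near a minimizer. A large product of step size and gradient norm then indicates large fluctuations. The difficulty is that the loss depends on the *inverse* of the optimizer's mean response to a small gradient, while the profile sees only a weighted trace of that response. We control the first by the second. Our contributions are the following.

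- We derive the noise floor of any periodic mixed-LMO method with momentum, directly from the discontinuous iteration (Theorem 1). Its leading term is additive over layers and does not involve the Hessian.
- We bound each layer's floor above and below by an observable quantity, with constants free of the dimension, the conditioning and the shard count (Theorem 2). The main tool is an inequality for the nuclear norm (Theorem 3).
- We show that the upper bound fails by a factor of order $n$ for Muon under unstructured Gaussian noise (Theorem 4).
- We deduce that two runs suffice to approximately minimize the floor over all $2^H$ assignments of $H$ layers, and we give a guarantee for the original MuonMix score (Corollary 1).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Stationary loss.** The stationary behavior of SGD is described by Mandt et al. (2017) and by the fluctuation–dissipation relations of Yaida (2019). Compagnoni et al. (2025) treat sign descent through a diffusion approximation. Liu et al. (2025) find that its floor on a scalar quadratic does not depend on the curvature. For Muon, Paquette et al. (2026) compute floors in a high-dimensional model, and X. Chen et al. (2026) study the mean response under structured noise.

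The closest work is Xie (2026). It compares Muon, in a surrogate model, with momentum SGD of the same linear response, and identifies the small-step loss ratio with a long-window covariance ratio greater than one. Our lower bound extends that inequality to matrix-valued and periodic responses. To our knowledge, neither an upper bound uniform over anisotropic noise nor an obstruction to one was known.

**Layer selection.** Naganuma et al. (2026) route layers by a one-step directional score. Y. Chen et al. (2026) note that stochastic secants along Muon trajectories contain resampling noise, as does Appendix C.4 of the MuonMix paper. Our concern is what the resulting score says about the loss.

**The nuclear norm.** For square matrices with i.i.d. entries, the ratio $K$ defined below is the reciprocal of the rounding constant of Bandeira et al. (2016). Theorem 3 is a real counterpart of Haagerup's complex uniform convexity of the trace class (see Davis et al., 1984). That result averages over a complex phase, which real noise does not supply. We use negative definite functions (Schoenberg, 1938) instead.

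### 2.2 Preliminaries

**Notation.** The parameters are $x=(x^1,\dots,x^H)$. Each matrix is split into $M=rc$ shards on an $r\times c$ grid. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_{B*}=\sum_m\|[X]^{(m)}\|_{\rm nuc}\ge\|X\|_{\rm nuc}$.

**Mixed-LMO iteration.** The LMO of a norm is minus the gradient of its dual norm. With exact LMOs and $B_0=G_0$, MuonMix is therefore

$$B_t^\ell=\beta_\ell B_{t-1}^\ell+(1-\beta_\ell)G_t^\ell,\qquad x_{t+1}^\ell=x_t^\ell-\eta\,\nabla h_t^\ell(B_t^\ell),\tag{1}$$

where $\beta_\ell\in[0,1)$ and the norms $h_t^\ell$ have period $p$ in $t$. A Signum layer has $h_t=w_{\rm sg}\|\cdot\|_1$. A MuonBP layer has $h_t=w_{\rm full}\|\cdot\|_{\rm nuc}$ if $p\mid t$ and $h_t=w_{\rm block}\|\cdot\|_{B*}$ otherwise. The learning rates are $\eta_\bullet=\eta w_\bullet$ with fixed $w_\bullet>0$. Muon is the case $p=1$. We put

$$v_\ell=\sqrt{\frac{1-\beta_\ell}{1+\beta_\ell}},\qquad \theta_\ell=\frac{1-\beta_\ell+\beta_\ell^2}{1+\beta_\ell+\beta_\ell^2}\in\Big(\frac13,1\Big].$$

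**Response of a norm.** For a norm $h$ and a centered nondegenerate Gaussian $\xi$, define

$$\sigma(h)=\mathbb Eh(\xi),\quad J(h)=\nabla_y^2\,\mathbb Eh(y+\xi)\big|_{y=0},\quad C(h)=\mathbb E\,\nabla h(\xi)\nabla h(\xi)^\top,\quad K(h)=\frac{\operatorname{tr}(J(h)^{-1}C(h))}{\sigma(h)}.$$

Appendix A shows that $J(h)\succ0$.

**The MuonMix score.** Let $\widehat L^{\rm op}$, $\widehat L^B$ and $\widehat L_{\rm sg}$ be the averages of $\|G_{t+1}-G_t\|_*/\|x_{t+1}-x_t\|$ over a layer's full, block and sign steps, each in its own norm pair. Let $\widehat B^{\rm mu}$ and $\widehat B^{\rm sg}$ be the averages of the current learning rate times $\|G_t\|_{\rm nuc}$ and $\|G_t\|_1$. With common momentum $\beta$ and $\eta_{\max}=\max\{\eta_{\rm full},\eta_{\rm block}\}$, the penalties are

$$\widehat E^{\rm sg}=\widehat L_{\rm sg}\,\eta_{\rm sg}^2\Big(\frac12+\frac2{1-\beta}\Big),$$

$$\widehat E^{\rm mu}=\frac{\widehat L^{\rm op}\eta_{\rm full}^2+(p-1)\widehat L^B\eta_{\rm block}^2}{2p}+\frac{2\big(\widehat L^{\rm op}\eta_{\rm full}\max\{\eta_{\rm full},\sqrt M\eta_{\rm block}\}+(p-1)\widehat L^B\eta_{\rm block}\eta_{\max}\big)}{(1-\beta)p}.$$

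The rule selects the option with the smaller $\widehat E-\widehat B$. MuonMix derives this score on a common reference trajectory, but its Table 2 times a separate run for each switched matrix. We take each option's statistics from a run in which the layer uses that option.

## 3 Proposed Estimator

### 3.1 Estimator Description

During a run of length $T$ with $p\mid T$, record

$$\widehat W_\ell=\frac{1+\beta_\ell}{4(1-\beta_\ell)}\cdot\frac1T\sum_{t<T}\big\langle B_t^\ell,\;x_t^\ell-x_{t+1}^\ell\big\rangle.\tag{2}$$

The inner product is a sum over shards, so each device keeps one scalar per layer. No additional gradients, decompositions or gathers are needed. The population counterpart of $\widehat W_\ell/\eta$ is

$$W_\ell=\frac{\Theta_\ell}{4v_\ell},\qquad \Theta_\ell=\frac1p\sum_{t=0}^{p-1}\sigma(h_t^\ell).$$

Here and below, $\sigma,J,C,K$ are computed for the noise $\xi^\ell$ of the layer.

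### 3.2 Noise Floor Analysis

**Assumption 1 (Objective).** *$f$ is strongly convex with minimum $f^*$, and its Hessian is bounded and Lipschitz.*

**Assumption 2 (Gaussian Noise).** *$G_t=\nabla f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma\succ0$.*

Neither the Hessian nor $\Sigma$ needs to be block diagonal. Extend $\xi_t$ to all integers $t$, and set

$$Z_t^\ell=(1-\beta_\ell)\sum_{k\ge0}\beta_\ell^k\xi^\ell_{t-k},\qquad J_\ell=\frac1p\sum_{t=0}^{p-1}J(h_t^\ell),\qquad \Gamma_\ell=\frac1p\sum_{t=0}^{p-1}\sum_{j\in\mathbb Z}\mathbb E\,\nabla h_t^\ell(Z_t^\ell)\nabla h_j^\ell(Z_j^\ell)^\top.$$

**Theorem 1 (Additive Noise Floor).** *Under Assumptions 1 and 2, run (1) with any periodic norms, and let $F_\ell=\frac{v_\ell}{4}\operatorname{tr}(J_\ell^{-1}\Gamma_\ell)$. As $\eta\to0$, both*

$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}\mathbb Ef(x_t)-f^*-\eta\sum_{\ell=1}^HF_\ell\Big|\qquad\text{and}\qquad\limsup_{T\to\infty}\mathbb E\big|\widehat W_\ell-\eta W_\ell\big|$$

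*are $O\big((\eta\log(1/\eta))^{3/2}\big)$. The implied constant depends on the problem.*

Call a Gaussian matrix $\xi$ *decoupled* if $U\xi$ or $U\xi^\top$ has independent rows for some fixed orthogonal $U$. The rows may have different, arbitrary covariances.

**Assumption 3 (Structure on Spectral Layers).** *For each MuonBP layer, $\xi^\ell$ is decoupled. If $p>1$, so is each of its shards.*

This covers every Kronecker-factored covariance, since submatrices inherit that form. It also covers independent rows or columns in the standard basis. For $p=1$ it covers any variance profile in any pair of orthonormal bases.

**Theorem 2 (Fluctuation–Dissipation Bound).** *Under Assumption 2, every layer satisfies $F_\ell\ge W_\ell$. Moreover,*

$$F_\ell\le\begin{cases}\big(1+(\tfrac\pi2-1)\theta_\ell\big)\,W_\ell&\text{for a Signum layer},\\[2pt] p\,(1+3\theta_\ell)\,W_\ell&\text{for a MuonBP layer satisfying Assumption 3}.\end{cases}$$

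*If $w_{\rm full}=w_{\rm block}$, the factor $p$ can be replaced by $\min\{p,2\}$.*

**Theorem 3 (Response of the Polar Factor).** *Let $\xi$ be a centered, nondegenerate, decoupled Gaussian matrix. Put $J=J(\|\cdot\|_{\rm nuc})$, $A_{\rm row}=\mathbb E(\xi\xi^\top)^{1/2}$ and $A_{\rm col}=\mathbb E(\xi^\top\xi)^{1/2}$. For every matrix $S$ of the same shape,*

$$\langle S,J^{-1}S\rangle\le2\operatorname{tr}(S^\top A_{\rm row}S)+2\operatorname{tr}(SA_{\rm col}S^\top).\tag{3}$$

*In particular, $K(\|\cdot\|_{\rm nuc})\le4$.*

**Theorem 4 (Structure Is Necessary).** *For every even $n\ge8$ there is a centered nondegenerate Gaussian $n\times n$ matrix with $K(\|\cdot\|_{\rm nuc})\ge(n-4)/960$. A Muon layer with this noise has $F_\ell\ge v_\ell^2\,\frac{n-4}{960}\,W_\ell$.*

**Discussions.** First, at momentum 0.95 the estimator (2) determines the leading term of the floor within a factor 1.2 for Signum and 2.01 for Muon. No knowledge of the Hessian or the noise covariance is needed. Second, sharding changes the floor, but it changes (2) correspondingly, so no factor $\sqrt{rc}$ appears in the comparison. Third, Theorem 4 separates the two geometries. Correlated noise can leave Muon with many directions that it excites but only weakly restores, and the gradient norm does not register them. Gaussian noise cannot do this to Signum.

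### 3.3 Per-Layer Optimizer Selection

Fix the learning rates and momentum of each option on each layer. By Theorem 1, an assignment $a\in\{{\rm mu},{\rm sg}\}^H$ has leading floor $\eta F(a)$, where $F(a)=\sum_\ell F_\ell^{a_\ell}$. Minimizing the floor is therefore a separate problem for each layer.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and Assumption 3 holds for every layer. The following hold with probability tending to one as $T\to\infty$ and then $\eta\to0$.*

*(i) Run all-MuonBP once and all-Signum once, and give each layer the option with the smaller $\widehat W_\ell$. The resulting assignment satisfies $F(\hat a)\le4p\min_aF(a)$.*

*(ii) Suppose $p\ge2$ and both options have the same momentum. The MuonMix rule satisfies $F(\hat a)\le6p\rho\min_aF(a)$, where $\rho$ is the largest value over layers of $\max\{w_{\rm full}/w_{\rm block},\sqrt M\,w_{\rm block}/w_{\rm full}\}$.*

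**Interpretation.** The proof shows that, in this regime, the smoothness penalty exceeds the first-order gain and scales in the same way. The rule thus favors the option with the smaller product of step size and gradient norm, which by Theorem 2 has approximately the smaller floor. This compares the options at the given learning rates and says nothing about speed. If $w_{\rm sg}$ is small enough, both rules select Signum everywhere.

## 4 Comparison with Reported Experiments

We ran no new experiments. Table 1 is computed from Tables 2, A.1 and A.8 of the MuonMix paper, using the nominal MuonBP learning rate.

Table 1: The 160M profile, and the change in early validation loss when one matrix type is switched to Signum.

| Matrix | $\eta_{\rm full}\widehat L^{\rm op}/\Vert G\Vert_{\rm nuc}$ | $10^3(\widehat B^{\rm sg}-\widehat B^{\rm mu})$ | Selected | Change in loss |
|---|---|---|---|---|
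| $W_Q$ | 1.54 | 0.95 | Signum | −0.102 |
| $W_K$ | 1.60 | 1.18 | Signum | −0.084 |
| $W_V$ | 1.61 | 8.65 | MuonBP | +0.496 |
| $W_O$ | 1.57 | 9.69 | MuonBP | +0.452 |
| $W_1$ | 1.63 | 12.0 | MuonBP | +0.210 |
| $W_2$ | 1.42 | 33.2 | MuonBP | +0.984 |

Pure noise would give $\sqrt2$ in the first numerical column. All eighteen values across the three model sizes lie between 1.33 and 1.63, while $\widehat L^{\rm op}$ varies almost thirtyfold. The largest nominal gain goes with the largest increase in loss, as the floor interpretation suggests.

This is only a qualitative check. The corresponding max-norm ratios range from 0.33 to 1.75, and 500 steps of transformer training do not satisfy our assumptions.

## 5 Conclusion

In the noise-dominated regime, layerwise profiling estimates an additive share of the stationary loss. Its accuracy is dimension-free for Signum under all Gaussian noise and for Muon under structured noise, but not for Muon in general. Our results concern exact LMOs and the leading order in $\eta$, and the remainder in Theorem 1 is not uniform in the dimension. The best bound on $K$ in Theorem 3 lies in $[\pi/2,4]$. We do not know its value, or whether a universal bound holds for arbitrary sums of Kronecker covariances.

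# Appendix

## A Proof of Theorem 1

### A.1 Gaussian Facts

Let $h$ be a norm and $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The gradient $\nabla h$ exists almost everywhere. It is bounded, odd and invariant under positive scaling. Gaussian integration by parts and Euler's identity give

$$\mathbb E\,\nabla h(\xi)\xi^\top=J(h)\Sigma,\qquad \operatorname{tr}(J(h)\Sigma)=\sigma(h).\tag{A.1}$$

For $D\ne0$, write $\xi=gD+\xi'$, with $g$ a nondegenerate scalar Gaussian independent of $\xi'$. The second derivative of $u\mapsto h(\xi'+uD)$ is a positive measure of mass $2h(D)$. Integrating the density of $g$ against it and averaging over $\xi'$ gives $\langle D,J(h)D\rangle>0$.

We also use Mehler's formula (Janson, 1997, Chapter 4). Suppose $\xi,\xi'$ are jointly Gaussian and centered, each with covariance $\Sigma$, and with cross-covariance $\gamma\Sigma$. For square-integrable $\phi,\psi$ with Hermite components $\phi_k,\psi_k$,

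$$\mathbb E\,\phi(\xi)\psi(\xi')=\sum_{k\ge0}\gamma^k\,\mathbb E\,\phi_k(\xi)\psi_k(\xi).\tag{A.2}$$

The pair $(Z_t^\ell,Z_j^\ell)/v_\ell$ has this form with $\gamma=\beta_\ell^{|t-j|}$, and each marginal has the law of $\xi^\ell$. Hence the series defining $\Gamma_\ell$ converges geometrically.

**Lemma A.1.** *For a norm $h$ and a centered nondegenerate Gaussian $\zeta$, there is $c_1$ such that $\mathbb E|\nabla h(y+\zeta)-\nabla h(y'+\zeta)|\le c_1|y-y'|$ for all $y,y'$.*

*Proof.* First replace $h$ by a mollification, which is convex and has the same Lipschitz bound. Its Hessian is positive semidefinite, so the difference of gradients is at most $|y-y'|$ times the average of $\operatorname{tr}\nabla^2h$ along the segment. For every $z$,
$$\mathbb E\operatorname{tr}\nabla^2h(z+\zeta)=\mathbb E\langle\nabla h(z+\zeta),\operatorname{Cov}(\zeta)^{-1}\zeta\rangle,$$
which is uniformly bounded. Dominated convergence removes the mollification. □

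### A.2 Comparison with a Delayed Iterate

We use a standard delay argument from stochastic approximation (Kushner & Yin, 2003), with Lemma A.1 in place of continuity. Translate so that the minimizer is $0$ and $f^*=0$. Constants in $O(\cdot)$ do not depend on $\eta,t,T$. Terms $o(1)$ vanish as $T\to\infty$ at fixed $\eta$. Write $\operatorname{Av}[a_t]=T^{-1}\sum_{t<T}\mathbb Ea_t$.

Let $h_t(y)=\sum_\ell h_t^\ell(y^\ell)$, and put

$$u_t=\nabla h_t(B_t),\qquad\bar u_t=\nabla h_t(Z_t),\qquad m_t(y)=\mathbb E\nabla h_t(y+Z_t).$$

The map $m_t$ is the gradient of an even convex function and has bounded first and second derivatives. Its derivative at zero is $Q_t=\operatorname{diag}_\ell(J(h_t^\ell)/v_\ell)\succ0$. Taylor's theorem and convexity give, for some $c>0$,

$$|m_t(y)-Q_ty|=O(\min\{|y|,|y|^2\}),\qquad\langle y,m_t(y)\rangle\ge c\min\{|y|,|y|^2\}.\tag{A.3}$$

Let $b=\max\{1/2,\beta_1,\dots,\beta_H\}$, let $N$ be the least integer with $b^N\le\eta$, and put $\delta=N\eta$. Define

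$$y_t=x_{\max\{t-N,0\}},\qquad r_t=\sum_{k>N}b^k|\xi_{t-k}|.$$

Both are measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $\{\xi_j:j<t-N\}$. Let $Z_t'$ be the series for $Z_t$ truncated to $k\le N$. It is independent of $\mathcal F_t$. Every step has length $O(\eta)$, so for $t>N$,

$$|B_t-\nabla f(y_t)-Z_t'|\le O(\delta)+r_t,\qquad|Z_t-Z_t'|\le r_t.\tag{A.4}$$

Each of $B_t,Z_t,Z_t'$ is a function of the earlier noise plus the same innovation $((1-\beta_\ell)\xi_t^\ell)_\ell$. Apply Lemma A.1 conditionally on the earlier noise, and use $\mathbb Er_t=O(\eta)$. This gives

$$\big|\mathbb E[u_t\mid\mathcal F_t]-m_t(\nabla f(y_t))\big|=O(\delta+r_t),\qquad\mathbb E|u_t-\bar u_t|=O(\delta+\mathbb E|y_t|).\tag{A.5}$$

For $k>N$, the noise $\xi_{t-k}$ is independent of $x_{\max\{t-k,0\}}$, which lies within $O((k-N)\eta)$ of $y_t$. Summing over $k$ with weights $b^k$ gives

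$$\mathbb E\big[|y_t|^qr_t\big]=O\big(\eta\,\mathbb E|y_t|^q+\eta^{q+1}\big),\qquad q=1,2.\tag{A.6}$$

### A.3 Moment Bounds

Let $V=f^{3/2}$ and $\chi(y)=\min\{|y|^2,|y|^3\}$. Assumption 1 gives $|\nabla V(y)|=O(|y|^2)$ and $\|\nabla^2V(y)\|=O(|y|)$. By (A.3), $\langle\nabla V(y),m_t(\nabla f(y))\rangle\ge c'\chi(y)$ for some $c'>0$. Expanding around $y_t$ and using (A.5) and (A.6), we obtain for $t>N$

$$\mathbb EV(x_{t+1})-\mathbb EV(x_t)\le-c'\eta\,\mathbb E\chi(y_t)+O(\eta\delta)\big(\mathbb E|y_t|+\mathbb E|y_t|^2+\delta\big).$$

Now $|y|+|y|^2\le2(\chi^{1/3}+\chi)$. For small $\eta$, Young's inequality bounds the right side by $-\frac{c'}2\eta\,\mathbb E\chi(y_t)+O(\eta\delta^{3/2})$. Summing over $t$ and applying Jensen's inequality gives

$$\operatorname{Av}[\chi(y_t)]=O(\delta^{3/2})+o(1),\qquad\operatorname{Av}[|y_t|]=O(\delta^{1/2})+o(1).\tag{A.7}$$

The same sum shows that $\mathbb EV(x_T)$ grows at most linearly in $T$. Hence $\mathbb E|x_T|^2/T=o(1)$.

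### A.4 The Stationary Balance

Let $Q=p^{-1}\sum_{t<p}Q_t$ and $P=Q^{-1}=\operatorname{diag}_\ell(v_\ell J_\ell^{-1})$. Telescope $\frac12\langle x_t,Px_t\rangle$ and substitute $x_t=y_t-\eta\sum_{k=1}^Nu_{t-k}$, with $u_j=0$ for $j<0$. We obtain

$$\operatorname{Av}[\langle Py_t,u_t\rangle]=\eta\operatorname{Av}\Big[\tfrac12\langle u_t,Pu_t\rangle+\sum_{k=1}^N\langle u_{t-k},Pu_t\rangle\Big]+o(1).\tag{A.8}$$

**Right side.** By (A.5) and (A.7), replacing $u$ by $\bar u$ costs $O(\eta N\delta^{1/2})+o(1)=O(\delta^{3/2})+o(1)$. Since $P$ is block diagonal, only covariances within a layer occur. By (A.2), extending the sum to all $k\ge1$ costs $O(\eta b^N)$. The resulting main term is
$$\frac\eta2\sum_\ell v_\ell\operatorname{tr}(J_\ell^{-1}\Gamma_\ell)=2\eta\sum_\ell F_\ell.$$

**Left side.** By (A.3) and (A.5)–(A.7), it equals
$$\operatorname{Av}[\langle Py_t,Q_t\nabla f(y_t)\rangle]+O(\delta^{3/2})+o(1).$$
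Within one period $y_t$ moves by $O(\eta)$, so replacing $Q_t$ by $Q$ costs $O(\eta)\operatorname{Av}[|y_t|+\eta]$. This leaves $\operatorname{Av}[\langle y_t,\nabla f(y_t)\rangle]$. Finally,
$$|\langle y,\nabla f(y)\rangle-2f(y)|=O(\chi(y)),\qquad |f(y_t)-f(x_t)|=O(\delta|y_t|+\delta^2).$$
The left side is therefore $2\operatorname{Av}[f(x_t)]+O(\delta^{3/2})+o(1)$. This proves the first claim.

For the second claim, Euler's identity gives $\widehat W_\ell=\frac{\eta}{4v_\ell^2T}\sum_{t<T}h_t^\ell(B_t^\ell)$. By (A.4) and (A.7), replacing $B_t$ by $Z_t$ costs $O(\eta\delta^{1/2})+o(1)$ in $L^1$. By the ergodic theorem, the average of $h_t^\ell(Z_t^\ell)$ tends to $v_\ell\Theta_\ell$ in $L^1$. □

## B Proofs of Theorems 2–4

### B.1 Analysis for the Spectral-Norm LMO (Theorem 3)

Inequality (3) is invariant under transposition and orthogonal changes of basis, so assume the rows $\xi_i$ are independent, with covariances $\Sigma_i$. Changing the sign of one row preserves both the law of $\xi$ and the nuclear norm. Hence $A_{\rm row}$ is diagonal, and $J$ is block diagonal with one block $J_i$ per row. Define

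$$g_i(y)=\mathbb E\|\xi+e_iy^\top\|_{\rm nuc}-\mathbb E\|\xi\|_{\rm nuc}.$$

This function is smooth and even, with Hessian $J_i$ at zero.

**Step 1: $g_i$ lies below its quadratic Taylor approximation everywhere.** Let $R$ consist of the other rows, and let $X_z$ be $\xi$ with row $i$ replaced by $z$. For $A\succeq0$ we have $\operatorname{tr}A^{1/2}=\frac1\pi\int_0^\infty\log\det(I+A/\lambda^2)\,d\lambda$. Since $X_z^\top X_z=R^\top R+zz^\top$, the matrix determinant lemma gives

$$\|X_z\|_{\rm nuc}-\|R\|_{\rm nuc}=\frac1\pi\int_0^\infty\log\big(1+z^\top(\lambda^2I+R^\top R)^{-1}z\big)\,d\lambda.$$

Next use
$$\log(1+q)=\int_0^\infty(1-e^{-\tau q})e^{-\tau}\,\frac{d\tau}\tau,\qquad e^{-\tau z^\top Az}=\mathbb E_{\omega\sim\mathcal N(0,2\tau A)}\cos\langle\omega,z\rangle.$$
These express the difference above as $\int(1-\cos\langle\omega,z\rangle)\,\Lambda_R(d\omega)$ for a positive measure $\Lambda_R$.

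Substitute $z=\xi_i+y$ and $z=\xi_i$, take expectations by Tonelli's theorem, and subtract. Both expectations are finite. Since $\xi_i$ is independent of $R$,

$$g_i(y)=\mathbb E\int(1-\cos\langle\omega,y\rangle)\,e^{-\omega^\top\Sigma_i\omega/2}\,\Lambda_R(d\omega).$$

For integers $k\ge1$ we have $1-\cos k\alpha\le k^2(1-\cos\alpha)$, so $g_i(y)\le k^2g_i(y/k)$. Letting $k\to\infty$ gives

$$g_i(y)\le\tfrac12y^\top J_iy\qquad\text{for all }y.\tag{B.1}$$

**Step 2: a linear lower bound.** Let $w$ be a unit vector, $\Pi=I-e_ie_i^\top$ and $\Omega=I-ww^\top$. If $\|S\|_{\rm sp}\le1$, then $\|\Pi S\Omega+e_iw^\top\|_{\rm sp}\le1$. By duality, every $X$ satisfies
$$\|X\|_{\rm nuc}\ge\|\Pi X\Omega\|_{\rm nuc}+e_i^\top Xw.$$

Testing $\Pi\xi$ against the polar factor of $\xi$, and then $\Pi\xi\Omega$ against that of $\Pi\xi$, gives

$$\|\Pi\xi\|_{\rm nuc}\ge\|\xi\|_{\rm nuc}-e_i^\top(\xi\xi^\top)^{1/2}e_i,\qquad\|\Pi\xi\Omega\|_{\rm nuc}\ge\|\Pi\xi\|_{\rm nuc}-w^\top(\xi^\top\Pi\xi)^{1/2}w.$$

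The square root is operator monotone, so $(\xi^\top\Pi\xi)^{1/2}\preceq(\xi^\top\xi)^{1/2}$. Take $X=\xi+e_iy^\top$, for which $\Pi X\Omega=\Pi\xi\Omega$. Averaging yields

$$g_i(y)\ge\langle y,w\rangle-(A_{\rm row})_{ii}-w^\top A_{\rm col}w.\tag{B.2}$$

**Step 3: combining the bounds.** Put $y=J_i^{-1}w$ in (B.1) and (B.2). Since $w$ is an arbitrary unit vector,
$$J_i^{-1}\preceq2\big((A_{\rm row})_{ii}I+A_{\rm col}\big).$$
Summing over the rows of $S$ proves (3). If $\|S\|_{\rm sp}\le1$, the right side of (3) is at most $2\operatorname{tr}A_{\rm row}+2\operatorname{tr}A_{\rm col}=4\,\mathbb E\|\xi\|_{\rm nuc}$. Taking $S$ to be the polar factor of $\xi$ and averaging gives $K\le4$. □

### B.2 Momentum and Block-Periodic Steps (Theorem 2)

Fix a layer, drop its index, and let $\Sigma$ be its noise covariance. Write $J_t=J(h_t)$ and $J=p^{-1}\sum_{t<p}J_t$. The Hermite expansion of $\nabla h_t$ contains only odd degrees. By (A.1), its linear part is $\xi\mapsto J_t\xi$. Let $C_{t,k}$ be the covariance of its degree-$k$ part.

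By (A.2), $\Gamma=\sum_k\Gamma^{(k)}$, where $\Gamma^{(k)}$ is defined like $\Gamma$ from the degree-$k$ parts. Each $\Gamma^{(k)}$ is positive semidefinite, being a limit of covariances of normalized partial sums.

**Lower bound.** We have $\Gamma^{(1)}=p^{-1}\sum_{t<p}\sum_j\beta^{|t-j|}J_t\Sigma J_j$. Substitute $J_t=J+(J_t-J)$. The cross terms vanish because $J_t-J$ has mean zero over a period. The term quadratic in $J_t-J$ is again a limit of covariances. Since $\sum_j\beta^{|j|}=v^{-2}$, we obtain $\Gamma\succeq v^{-2}J\Sigma J$. By (A.1),
$$F\ge\frac{\operatorname{tr}(J\Sigma)}{4v}=W.$$

**Upper bound.** Apply $\mathbb E\phi\psi\le\frac12(\mathbb E\phi^2+\mathbb E\psi^2)$ to each term of (A.2). For $k\ge3$ we have $\frac{1+\beta^k}{1-\beta^k}\le\frac{1+\beta^3}{1-\beta^3}=\theta/v^2$. Hence

$$\Gamma\preceq\frac1p\sum_{t<p}\sum_k\frac{1+\beta^k}{1-\beta^k}\,C_{t,k}\preceq\frac1{pv^2}\sum_{t<p}\big[(1-\theta)J_t\Sigma J_t+\theta\,C(h_t)\big].$$

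Group the steps by type $g$, with norm $h_g$ and frequency $\pi_g>0$. Since $J\succeq\pi_gJ(h_g)$, we have $\pi_gJ^{-1}\preceq J(h_g)^{-1}$. Therefore

$$F\le\frac1{4v}\sum_g\big(1-\theta+\theta K(h_g)\big)\,\sigma(h_g).\tag{B.3}$$

Note that $K$ does not change when a norm is multiplied by a constant.

*(A) Signum layers.* There is one step type. Let $s_j$ be the standard deviation of entry $j$. Then $J(\|\cdot\|_1)$ is diagonal with entries $\sqrt{2/\pi}/s_j$, the diagonal entries of $C$ equal one, and $\sigma=\sqrt{2/\pi}\sum_js_j$. Thus $K=\pi/2$, whatever the correlations.

*(B) MuonBP layers.* Theorem 3 gives $K\le4$ on full steps. The matrix $J(\|\cdot\|_{B*})$ is block diagonal over shards, and each block depends only on that shard's marginal law. Applying Theorem 3 to each shard gives $K\le4$ on block steps too. Since $\pi_g\ge1/p$, we have $\sum_g\sigma(h_g)\le p\Theta$. If $p\ge2$ and the rates are equal, block steps have the larger $\sigma$ and frequency at least $1/2$, so $\sum_g\sigma(h_g)\le2\Theta$.

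Substituting into (B.3) completes the proof. □

### B.3 Unstructured Noise (Theorem 4)

**Construction.** Write $n=2(k+1)$ with $k\ge3$. Take independent $g,g_1,g_2\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I_k/k)$. Set

$$Y=\begin{pmatrix}2g&z^\top\\z&0\end{pmatrix},\qquad\xi_0=I_2\otimes Y+\varepsilon\begin{pmatrix}g_1&g_2\\g_2&-g_1\end{pmatrix}\otimes I_{k+1}.$$

Put $\hat z=z/|z|$, $R=\sqrt{g^2+|z|^2}$ and $\varrho=\sqrt{g_1^2+g_2^2}$. The nonzero eigenvalues of $Y$ are $g\pm R$. They have opposite signs and absolute values at least $|z|^2/(2R)$. Their eigenvectors span the plane of the first coordinate and $\hat z$.

Let $\mathcal D$ be the space of symmetric traceless matrices supported on the last $k$ coordinates. Its dimension is $(k-1)(k+2)/2$. For $D\in\mathcal D$, the eigenvalues of $\xi_0+I_2\otimes D$ are $\lambda_j(Y+D)\pm\varepsilon\varrho$.

**The response is weak.** Averaging over $\varrho$ gives

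$$\Psi(D):=\mathbb E\|\xi_0+I_2\otimes D\|_{\rm nuc}=\mathbb E\operatorname{tr}\psi(Y+D),\qquad\psi(\lambda)=2\,\mathbb E\max\{|\lambda|,\varepsilon\varrho\}.$$

Here $\psi'(\lambda)=2\operatorname{sign}(\lambda)(1-e^{-\lambda^2/2\varepsilon^2})$. Thus $\psi''$ is bounded and continuous, with $\psi''(0)=0$ and $\psi''(\lambda)\le2/|\lambda|$.

The Daleckii–Krein formula (Bhatia, 1997, Section V.3) states that, in an eigenbasis of $Y$,

$$\frac{d^2}{dt^2}\operatorname{tr}\psi(Y+tD)\Big|_{t=0}=\sum_{i,j}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}\,D_{ij}^2,$$

with the quotient read as $\psi''(\lambda_i)$ for equal eigenvalues. Pairs of zero eigenvalues contribute nothing. Every other quotient is at most $4R/|z|^2$, and the corresponding $D_{ij}^2$ sum to at most $2|D\hat z|^2$.

The direction $\hat z$ is independent of $(g,|z|)$, and $\mathbb E|D\hat z|^2=|D|^2/k$. Also $\mathbb E|z|^{-2}=k/(k-2)\le3$, so $\mathbb E[R/|z|^2]\le3+\sqrt3$. For every $\varepsilon>0$, it follows that

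$$\langle D,\nabla^2\Psi(0)D\rangle\le38\,|D|^2/k.\tag{B.4}$$

**The fluctuations are large.** The matrix $\xi_0$ is almost surely invertible, with polar factor $\operatorname{sign}(\xi_0)$. In $\langle\operatorname{sign}\xi_0,I_2\otimes D\rangle$, the contributions of the eigenvalues $\pm\varepsilon\varrho$ cancel. On the range of $Y$ we have $\operatorname{sign}Y=(Y-gI)/R$. Hence, as $\varepsilon\to0$,

$$\langle\operatorname{sign}\xi_0,I_2\otimes D\rangle\to-2(g/R)\,\hat z^\top D\hat z\qquad\text{almost surely}.$$

For traceless $D$, we have $\mathbb E(\hat z^\top D\hat z)^2=2|D|^2/(k(k+2))$. Cauchy–Schwarz gives $\mathbb E[g^2/R^2]\ge1/\mathbb E[g^2R^2]=1/4$. The limit therefore has second moment at least $2|D|^2/(k(k+2))$. Moreover, $\mathbb E\|\xi_0\|_{\rm nuc}\to4\,\mathbb ER\le4\sqrt2$.

Fix $\varepsilon$ so small that the second moment is at least $\frac32|D|^2/(k(k+2))$ on all of $\mathcal D$, and $\mathbb E\|\xi_0\|_{\rm nuc}<6$.

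**Making the noise nondegenerate.** Let $\xi=\xi_0+\tau I_2\otimes\Xi_1+\tau'\Xi_2$, where $\Xi_1,\Xi_2$ are independent standard Gaussians in $\mathcal D$ and $\mathbb R^{n\times n}$. Let $\tau'\to0$ and then $\tau\to0$. Since $\xi_0$ is almost surely invertible, $C$ and $\sigma$ converge to their values for $\xi_0$.

The function $D\mapsto\mathbb E\|\xi+I_2\otimes D\|_{\rm nuc}$ is the Gaussian convolution, at scale $\tau$, of a function that converges uniformly to $\Psi$ as $\tau'\to0$. Its Hessian at zero therefore tends first to $\mathbb E\nabla^2\Psi(\tau\Xi_1)$, and then to $\nabla^2\Psi(0)$. So for suitable $\tau,\tau'>0$ and all $X=I_2\otimes D$ with $D\in\mathcal D$,

$$\langle X,JX\rangle\le\frac{40|D|^2}k,\qquad\langle X,CX\rangle\ge\frac{|D|^2}{k(k+2)},\qquad\sigma\le6.$$

**Conclusion.** Let $(D_\alpha)$ be an orthonormal basis of $\mathcal D$. Restricting the supremum in $\langle S,J^{-1}S\rangle=\sup_X\{2\langle S,X\rangle-\langle X,JX\rangle\}$ to $I_2\otimes\mathcal D$ gives

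$$\langle S,J^{-1}S\rangle\ge\frac k{40}\sum_\alpha\langle S,I_2\otimes D_\alpha\rangle^2.$$

Take $S$ to be the polar factor of $\xi$ and average. Then $\operatorname{tr}(J^{-1}C)\ge(k-1)/80$, so $K\ge(k-1)/480=(n-4)/960$.

For $p=1$, (A.2) gives $\Gamma=\sum_j\frac{1+\beta^j}{1-\beta^j}C_{0,j}\succeq C$. Hence $F\ge v^2KW$. □

## C Per-Layer Optimizer Selection

*Proof of Corollary 1.* Limits are taken in probability, as $T\to\infty$ and then $\eta\to0$. Theorem 2 gives $W_\ell\le F_\ell\le4pW_\ell$ for both options.

**(i)** By Theorem 1, $\widehat W_\ell/\eta\to W_\ell$, whatever the other layers use. With probability tending to one, the option selected on each layer therefore minimizes $W_\ell$. Its $F_\ell$ is then at most $4p$ times that of either option. Sum over layers.

**(ii)** Let $\sigma_{\rm op},\sigma_B,\sigma_1$ be the expected nuclear, block nuclear and $\ell_1$ norms of the layer's noise. The denominator of each secant equals the learning rate of that step. Its numerator is the dual norm of $\xi_{t+1}-\xi_t$, up to $O(\eta)$, and this difference has the law of $\sqrt2\,\xi$. The law of large numbers gives

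$$\eta_{\rm full}\widehat L^{\rm op}\to\sqrt2\,\sigma_{\rm op},\qquad\eta_{\rm block}\widehat L^B\to\sqrt2\,\sigma_B,\qquad\eta_{\rm sg}\widehat L_{\rm sg}\to\sqrt2\,\sigma_1.$$

By (A.7), the averages of $\|G_t\|_{\rm nuc}$ and $\|G_t\|_1$ over each step type tend to $\sigma_{\rm op}$ and $\sigma_1$. For either option, it follows that

$$\frac{\widehat E-\widehat B}{\eta}\to\frac{\Theta}{\sqrt2}+\frac{2\sqrt2}{1-\beta}\,\Theta'-\Theta''.\tag{C.1}$$

For Signum, $\Theta'=\Theta''=\Theta$. For MuonBP,

$$\Theta'=\frac{\sigma_{\rm op}\max\{w_{\rm full},\sqrt Mw_{\rm block}\}+(p-1)\sigma_B\max\{w_{\rm full},w_{\rm block}\}}p,\qquad\Theta''=\frac{\sigma_{\rm op}\big(w_{\rm full}+(p-1)w_{\rm block}\big)}p.$$

In both cases $0\le\Theta''\le\Theta\le\Theta'\le\rho\Theta$. Thus $1-\beta$ times the limit in (C.1) lies in $[2.5\,\Theta,\;3.6\,\rho\Theta]$.

With probability tending to one, the selected option therefore has $\Theta$ at most $1.5\rho$ times that of the other. The momenta agree, so the same holds for $W$. Theorem 2 then bounds the ratio of the two values of $F_\ell$ by $6p\rho$. Summing over layers proves the claim. □
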